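\documentclass{elsart}
\usepackage{natbib, amsmath, amssymb}

\begin{document}
\begin{frontmatter}

\title{A short proof of the symmetry of fixation times in finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The competition of two strategies in a finite population is described by a nearest neighbor random walk between two absorbing states. Antal and Scheuring showed that, for arbitrary positive hopping probabilities, the conditional fixation time of a single mutant has the same distribution for both strategies. We prove this in a few lines, without reversing paths, using detailed balance or evaluating determinants. Every power of the transition matrix of the $n$ interior states is a linear combination of its first $n$ powers, and only the last of these connects the two ends of the chain. Counting visits gives the exact average time. For the Moran process of a $2\times2$ game with fixed positive payoffs, we then derive rigorously the order of this average in large populations.
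\end{abstract}

\end{frontmatter}

\section{Introduction}

In the frequency dependent version \citep{Taylor04} of the process of \citet{Moran}, a single mutant either dies out or takes over the population. The chance of a takeover can be very different for the two competing strategies. Nevertheless, \citet{Antal} found that a successful takeover lasts equally long for both, on average and also in distribution. Their theorem holds for any nearest neighbor walk with positive hopping probabilities between two absorbing states. A related symmetry had been noticed in population genetics by \citet{Maruyama}, and the subject was developed further by \citet{Taylor06}.

The proofs known to us are of three kinds. The first solves the recursions for the two average times and compares the answers \citep{Antal}. The second uses time reversal. Either each path is paired with the reversed path and their probabilities are compared \citep{Antal,Linden}, or weights satisfying detailed balance do this bookkeeping \citep{Barrera}. A weaker balance condition is studied by \citet{Keller}. The third evaluates cofactors to find the transforms of both distributions \citep{Ashcroft}; see also \citet{Hong}.

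Here we observe that the theorem follows from a count: the chain has $N-1$ interior sites, and a mutant of either type needs at least $N-1$ steps to fixate. This leaves only one possible conditional distribution, so the two directions never have to be compared or computed. The tool is the Cayley--Hamilton theorem, whose use for hitting times is not new. In particular \citet{Fill}, following \citet{Brown}, uses polynomials in the transition matrix to express the hitting times of skip-free chains through eigenvalues. That work and the cofactor calculation of \citet{Ashcroft} are the closest relatives of our argument. What we add is the direct deduction of the symmetry, which we have not seen elsewhere.

Section~\ref{model} fixes the notation. The symmetry is proved in Sec.~\ref{symm}, which needs only the definition of the walk, and the value of the average is found in Sec.~\ref{average}. In Sec.~\ref{largen} we use this value to prove the large $N$ classification of fixation times given by \citet{Antal}, for fixed positive payoffs. The proofs of the symmetry are compared in Sec.~\ref{disco}. The Appendix proves the one fact of linear algebra that we use.

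\section{Model and fixation probabilities}
\label{model}

Let $i$ be the number of $A$ players among $N\ge2$ individuals, the others playing $B$. From an interior site $1\le i\le N-1$ the walk moves to $i+1$ with probability $\lambda_i>0$, moves to $i-1$ with probability $\mu_i>0$, and otherwise stays. The sites $0$ and $N$ are absorbing. Nothing else is assumed in Secs.~\ref{symm} and \ref{average}. The Moran process of a game with payoffs $a,b,c,d>0$ is the special case
\begin{equation}
\label{moran}
 \lambda_i=\frac{i(N-i)}{N}\,\frac{f_i}{if_i+(N-i)g_i}~,\qquad
 \mu_i=\lambda_i\,\frac{g_i}{f_i}~,
\end{equation}
with fitnesses $f_i=a(i-1)+b(N-i)$ and $g_i=ci+d(N-i-1)$.

For the value of the average time we need the classical ruin probabilities. Put
\begin{equation}
 q_k=\prod_{j=1}^k\frac{\mu_j}{\lambda_j}~,\qquad s_{l,r}=\sum_{k=l}^r q_k~,
\end{equation}
with $q_0=1$ and empty sums equal to zero. The probability $h_j$ of reaching $r$ before $l$ from site $j$ satisfies $\lambda_j(h_{j+1}-h_j)=\mu_j(h_j-h_{j-1})$ for $l<j<r$. Thus $h_{j+1}-h_j$ is proportional to $q_j$, and the values $h_l=0$, $h_r=1$ give
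\begin{equation}
\label{ruin}
 h_j=\frac{s_{l,j-1}}{s_{l,r-1}}~,\qquad l\le j\le r~.
\end{equation}
The fixation probabilities are obtained for $l=0$ and $r=N$.

\section{Fixation time}
\label{time}

Let $P^+(t)$ be the probability that the walk started at $1$ is absorbed at $N$ exactly at step $t$. Let $P^-(t)$ be the probability that the walk started at $N-1$ is absorbed at $0$ exactly at step $t$.

{\bf Theorem} \citep{Antal}. {\it For any $N\ge2$ and any positive hopping probabilities, the two conditional fixation times have the same distribution,
\begin{equation}
\label{equal}
 \frac{P^+(t)}{\sum_u P^+(u)}=\frac{P^-(t)}{\sum_u P^-(u)}\qquad\mbox{for all }t\ge1~.
\end{equation}
Their common average is}
\begin{equation}
\label{tfix}
 t_\mathrm{fix}=\sum_{i=1}^{N-1}\frac{s_{0,i-1}\,s_{i,N-1}}{\lambda_i\,q_i\,s_{0,N-1}}~.
\end{equation}

\subsection{Proof of the symmetry}
\label{symm}

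Let $n=N-1$, and let $Q$ be the $n\times n$ matrix of transition probabilities between interior sites, so that
\begin{equation}
\label{corners}
 P^+(t)=(Q^{t-1})_{1,n}\,\lambda_n~,\qquad P^-(t)=(Q^{t-1})_{n,1}\,\mu_1~.
\end{equation}
By the Cayley--Hamilton theorem, every power of an $n\times n$ matrix $Q$ is a linear combination of $I,Q,\dots,Q^{n-1}$. Write $Q^{t-1}$ in this way, and let $w_t$ be the coefficient of $Q^{n-1}$. The lower powers contribute to neither entry in (\ref{corners}), because the sites $1$ and $n$ are $n-1$ steps apart. Hence
\begin{equation}
\label{key}
 P^\pm(t)=w_t\,P^\pm(n)~.
\end{equation}
The constants $P^\pm(n)$ are positive, so both sides of (\ref{equal}) equal $w_t/\sum_u w_u$. \hfill$\square$

\subsection{Average fixation time}
\label{average}

We add up the times spent at the individual sites, a standard device in population genetics \citep{Ewens,Nagylaki}. Each time step spent at a site counts as one visit. Let $\rho_i$ be the probability that the walk started at the interior site $i$ never visits $i$ again.

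A walk from $1$ to $N$ has to visit $i$. By the Markov property, the probability of absorption at $N$ after exactly $v\ge1$ visits to $i$ is $\alpha(1-\rho_i)^{v-1}\beta$. Here $\alpha$ is the probability of reaching $i$, and $\beta$ is that of going from $i$ to $N$ without a further visit. Conditioned on fixation, the number of visits is therefore geometric with mean $1/\rho_i$, and
\begin{equation}
\label{visits}
 t_\mathrm{fix}=\sum_{i=1}^{N-1}\frac1{\rho_i}~.
\end{equation}
To leave $i$ for good, the walk must step left and reach $0$ before $i$, or step right and reach $N$ before $i$. By (\ref{ruin}) and $\mu_iq_{i-1}=\lambda_iq_i$,
\begin{equation}
\label{rho}
 \rho_i=\mu_i\frac{q_{i-1}}{s_{0,i-1}}+\lambda_i\frac{q_i}{s_{i,N-1}}
 =\lambda_iq_i\left(\frac1{s_{0,i-1}}+\frac1{s_{i,N-1}}\right).
\end{equation}
Since $s_{0,i-1}+s_{i,N-1}=s_{0,N-1}$, this gives (\ref{tfix}) and completes the proof of the theorem. \hfill$\square$

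\subsection{The neutral game}

If all four payoffs are equal, then $q_i=1$ and $\lambda_i=i(N-i)/N^2$, so $\rho_i=1/N$. A successful mutant thus spends on average $N$ steps at every interior site, and $t_\mathrm{fix}=N(N-1)$.

\section{Large $N$ limit}
\label{largen}

This section is an application of the theorem and plays no part in its proof. Consider the Moran process (\ref{moran}) with fixed $a,b,c,d>0$. We write $X\lesssim Y$ if $X\le CY$ for all large $N$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$, and the constants $\kappa>0$ below, depend only on the payoffs. Define
\begin{equation}
\begin{split}
 D(y)&=(a-c)y+(b-d)(1-y)~,\\
 V(y)&=\int_0^y\ln\frac{cx+d(1-x)}{ax+b(1-x)}\,\mathrm{d}x~.
\end{split}
\end{equation}
The function $e^V$ is the $\tilde q$ of \citet{Antal}. When $D$ has a single zero in $[0,1]$ we call it $y^*$. We shall prove that
\begin{equation}
\label{orders}
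 t_\mathrm{fix}\asymp
 \begin{cases}
 N\ln N & \mbox{if $(a-c)(b-d)>0$ (dominance),}\\
 N\ln N & \mbox{if $a>c$, $b<d$ (bistability),}\\
 N^{3/2} & \mbox{if exactly one of $a=c$, $b=d$ holds,}\\
 N^2 & \mbox{if $a=c$, $b=d$,}\\
 \sqrt N\,e^{\gamma N} & \mbox{if $a<c$, $b>d$ (coexistence),}
 \end{cases}
\end{equation}
where $\gamma=\min\{0,V(1)\}-V(y^*)>0$. These orders were found by \citet{Antal}, partly by heuristic expansions.

Let $m_i=\min\{i,N-i\}$. As $f_i\asymp g_i\asymp N$, we have $\lambda_i\asymp m_i/N$. Equations (\ref{visits}) and (\ref{rho}) then give
\begin{equation}
\label{W}
 t_\mathrm{fix}\asymp N\sum_{i=1}^{N-1}\frac{W_i}{m_i}~,\qquad
 W_i=\frac{\min\{s_{0,i-1},\,s_{i,N-1}\}}{q_i}~.
\end{equation}
The function $V$ is smooth on $[0,1]$, and $\ln(g_j/f_j)=N[V(\frac jN)-V(\frac{j-1}N)]+O(1/N)$ uniformly in $j$. Summing over $j\le k$ yields
\begin{equation}
\label{qV}
 q_k\asymp e^{NV(k/N)}~,\qquad 0\le k\le N-1~.
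\end{equation}
If $a=c$ and $b=d$, then $V=0$, so $W_i\asymp m_i$ and $t_\mathrm{fix}\asymp N^2$.

From now on $D$ is not identically zero. For $x,y\in[0,1]$ we have
\begin{equation}
\label{dV}
 |V(x)-V(y)|\lesssim|x-y|\,\bigl(|D(y)|+|x-y|\bigr)~,
\end{equation}
with $\asymp$ in place of $\lesssim$ if $D$ does not change sign between $x$ and $y$. Indeed, $V'$ has the sign of $-D$, and $|V'|\asymp|D|$. The integral of $|D|$ between $x$ and $y$ is at most $|x-y|(|D(x)|+|D(y)|)/2$, with equality if there is no sign change. Finally $|D(x)|+|D(y)|\asymp|D(y)|+|x-y|$, because $D$ is either a nonzero constant or linear with nonzero slope.

\subsection{Fast fixation}

Suppose that we are not in the coexistence case $D(0)>0>D(1)$, and fix an interior site $i$. By linearity, either $D\ge0$ on $[i/N,1]$ or $D\le0$ on $[0,i/N]$. Thus $V$ decreases all the way from $i/N$ to one of the two ends, and we call that side of $i$ downhill. Put
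\begin{equation}
 \ell_i=\frac1{|D(i/N)|+N^{-1/2}}\gtrsim1~.
\end{equation}
For $j=|k-i|$, the quantity $j|D(i/N)|+j^2/N$ lies between $j/\ell_i-1$ and $j/\ell_i+(j/\ell_i)^2$. Hence (\ref{qV}) and (\ref{dV}) give
\begin{equation}
 \frac{q_k}{q_i}\asymp1\quad\mbox{for }j\le\ell_i+1~,\qquad
 \frac{q_k}{q_i}\lesssim e^{-\kappa j/\ell_i}\quad\mbox{on the downhill side.}
\end{equation}
Each of the two sums in $W_i$ therefore has at least $\min\{m_i,\ell_i\}$ terms of order $q_i$. The downhill sum is $\lesssim\ell_iq_i$, and if $m_i\le\ell_i$ the shorter sum is $\lesssim m_iq_i$. So $W_i\asymp\min\{m_i,\ell_i\}$, that is
\begin{equation}
\label{fast}
 t_\mathrm{fix}\asymp N\sum_{i=1}^{N-1}\min\left\{1,\frac{\ell_i}{m_i}\right\}.
\end{equation}
The first three lines of (\ref{orders}) can be read off from this sum.
\begin{enumerate}
\item Under dominance $\ell_i\asymp1$, and the sum is of order $\sum_i1/m_i\asymp\ln N$.
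\item Under bistability $\ell_i\asymp N/u_i$, where $u_i=|i-Ny^*|+\sqrt N$. Since $0<y^*<1$, we have $m_i+u_i\asymp N$. The terms are thus of order $1/m_i+1/u_i$, and the sum is again of order $\ln N$.
\item If $b=d$ and $a\ne c$, then $\ell_i\asymp N/(i+\sqrt N)$. The terms are of order $1$ for $i\le\sqrt N$, of order $N/i^2$ for $\sqrt N<i\le N/2$, and of order $1/(N-i)$ for $i>N/2$. The sum is of order $\sqrt N$. If $a=c$ and $b\ne d$, replace $i$ by $N-i$.
\end{enumerate}

The amplitude proposed by \citet{Antal} for the dominance case is in fact exact. Let $a>c$ and $b>d$. For large $N$ all ratios $g_k/f_k$ are below some fixed $\theta<1$, so $q_i/s_{0,i-1}\le\theta^i$ and $q_{i+j}/q_i\le\theta^j$. Take the sites with $\ln N\le m_i\le N/\ln N$. Uniformly over these sites, the first term in the bracket of (\ref{rho}) is negligible. By dominated convergence, $s_{i,N-1}/q_i$ tends uniformly to $b/(b-d)$ near the left end and to $a/(a-c)$ near the right end. Also $N\lambda_i/m_i$ tends to $b/d$ and to $1$, respectively. At each end $\sum1/m_i=(1+o(1))\ln N$, while all other sites contribute $O(N\ln\ln N)$ to (\ref{visits}), as $1/\rho_i\lesssim N/m_i$. Hence
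\begin{equation}
 \lim_{N\to\infty}\frac{t_\mathrm{fix}}{N\ln N}=\frac d{b-d}+\frac a{a-c}~.
\end{equation}
If $B$ dominates, exchange $a$ with $d$ and $b$ with $c$.

\subsection{Slow fixation}

In the coexistence case $V$ decreases on $[0,y^*]$ and increases on $[y^*,1]$, so $\gamma>0$. Taking $y=0$ and $y=1$ in (\ref{dV}), we get $V(x)\le-\kappa x$ on the first interval and $V(x)\le V(1)-\kappa(1-x)$ on the second. By (\ref{qV}), the $q_k$ with $k\le Ny^*$ add up to $O(1)$, and those with $k\ge Ny^*$ add up to $O(e^{NV(1)})$. Moreover $q_k\lesssim q_i$ whenever $k$ lies between $Ny^*$ and $i$. Using the terms $q_0$ and $q_{N-1}$ for the lower bounds, we obtain
\begin{equation}
 1\le s_{0,i-1}\lesssim1+Nq_i~,\qquad
 e^{NV(1)}\lesssim s_{i,N-1}\lesssim e^{NV(1)}+Nq_i~.
\end{equation}
With $M=\min\{1,e^{NV(1)}\}$ this means $M/q_i\lesssim W_i\lesssim M/q_i+N$. The extra term $N$ contributes only $O(N^2\ln N)$ to (\ref{W}). The main term contributes
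\begin{equation}
 N\sum_i\frac{M}{m_iq_i}\asymp e^{\gamma N}\sum_i\frac N{m_i}\,e^{-N[V(i/N)-V(y^*)]}\asymp\sqrt N\,e^{\gamma N}~.
\end{equation}
For the last step, (\ref{dV}) with $y=y^*$ gives $V(x)-V(y^*)\asymp(x-y^*)^2$. In a small fixed neighborhood of $y^*$ we have $N/m_i\asymp1$, so this part of the sum lies between two Gaussian sums of order $\sqrt N$. The remaining part is exponentially small. This completes the proof of (\ref{orders}).

\section{Discussion}
\label{disco}

The shortest earlier proof of the symmetry known to us is the one by detailed balance. There one constructs weights $\pi_i$ from products of the hopping probabilities, verifies $\pi_iQ_{ij}=\pi_jQ_{ji}$, extends this identity to all powers of $Q$, and cancels the resulting constant. That proof is already short, so the number of lines left to be saved is small. The gain in Sec.~\ref{symm} is that there are no weights to find and no identity among the hopping probabilities to verify. Only the number of sites and the distance between the ends are used. In comparison with the cofactor and spectral proofs, there is no transform, minor or eigenvalue to compute.

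The argument is also not time reversal in disguise. Take four interior sites with the moves $1\to2$, $2\to3$, $3\to4$, $4\to2$, $3\to1$ and the exits $1\to0$, $4\to5$, all with arbitrary positive probabilities, and allow the walk to stay in place. No move can be retraced. Still, the shortest routes from $1$ to $4$ and from $4$ to $1$ both take three steps, so Sec.~\ref{symm} applies unchanged and (\ref{equal}) holds.

The theorem has been proved under its original assumptions, including the equality of the whole distributions and the exact average. The large $N$ estimates assume that the payoffs are fixed and strictly positive. We have not treated the asymptotics of the fixation probabilities or the three numerical conjectures of \citet{Antal}, which are separate from the theorem.

\section*{Appendix}

For our walk, the consequence of the Cayley--Hamilton theorem used in Sec.~\ref{symm} has the following standard direct proof. Let $\mathbf e=(1,0,\dots,0)$. For $0\le k<n$ the last nonzero entry of $\mathbf eQ^k$ is in position $k+1$, so these $n$ row vectors form a basis. Given $m\ge0$, we can therefore write $\mathbf eQ^m=\mathbf e\,p(Q)$ with a polynomial $p$ of degree less than $n$. Multiplying on the right by $Q^k$, which commutes with $Q^m$ and $p(Q)$, shows that these two matrices agree on every basis vector. Hence $Q^m=p(Q)$.

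\end{document}
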